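# Cone upper semicontinuity of adjusted normal cone operators: a characterization in weakly compactly generated spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, lower semicontinuous, quasiconvex function on a Banach space $X$. When $X$ is weakly compactly generated (for instance, separable or reflexive), we give a necessary and sufficient condition for the $s\times w^*$ cone upper semicontinuity of the adjusted normal cone operator of $f$ at a given point. In every Banach space, we prove cone upper semicontinuity on the domain of $f$ when the sublevel sets above the infimum are compactly epi-Lipschitzian and the set of minimizers is empty, affine or compactly epi-Lipschitzian. This extends a theorem of Bianchi, Hadjisavvas and Pini. In weakly compactly generated spaces we obtain two converses. On a sublevel set with empty relative interior, the operator is cone upper semicontinuous only on a set of first category. Moreover, every nonempty closed convex set that is neither affine nor compactly epi-Lipschitzian is the set of minimizers of a convex Lipschitz function whose operator is not cone upper semicontinuous. Both converses can fail in other Banach spaces.

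**Mathematics Subject Classification (2020):** 47H04, 49J53, 26B25, 46B26.

**Keywords:** Quasiconvex function, adjusted normal cone operator, cone upper semicontinuity, compactly epi-Lipschitzian set, weakly compactly generated space.

## 1. Introduction

Normal cones to sublevel sets play for quasiconvex functions the role that subgradients play for convex ones, and their continuity has been studied at least since the work of Borde and Crouzeix [4]. As these cones are unbounded, the appropriate notion is cone upper semicontinuity, in which only conic neighborhoods are tested (see also [14]).

The adjusted normal cone operator $N_f^a$ was introduced by Aussel and Hadjisavvas [2]. They proved that, for a lower semicontinuous quasiconvex function on a Banach space, it is cone upper semicontinuous at $x$ whenever a sublevel set below $f(x)$ has an interior point. In finite dimensions no interior point is needed, as shown by Al-Homidan, Hadjisavvas and Shaalan [1]. Bianchi, Hadjisavvas and Pini [3, Th. 4.9] reached the minimizers in infinite dimensions: $N_f^a$ is cone upper semicontinuous on $\operatorname{dom}f$ if all sublevel sets above $\inf f$ have nonempty interior and $\operatorname{argmin}f$ has at most one point or nonempty interior. Later, Castellani and Giuli [8] built, under the interiority assumption of [2], a global upper semicontinuous base of $N_f^a$ outside $\operatorname{argmin}f$. The recent work of De Pascale and Pegon [9] treats the integration and, in finite dimensions, the maximality of normal cone operators. To our knowledge, all the available continuity results for $N_f^a$ are sufficient conditions, and in infinite dimensions they rest on interior points.

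In this paper we determine when $N_f^a$ is cone upper semicontinuous, for $f$ proper, lower semicontinuous and quasiconvex on a weakly compactly generated (WCG) space. The property holds at $x$ if and only if, on the normals at nearby points that are not normals at $x$, the dual norm is controlled by finitely many vectors (Theorem 3.2). The condition is sufficient in every Banach space. It yields an extension of [3, Th. 4.9] in which "nonempty interior" becomes "nonempty interior relative to a closed affine subspace of finite codimension", and "singleton" becomes "affine subspace" (Theorem 4.2).

In WCG spaces the criterion also shows how far such hypotheses can be weakened. The local form of the relative interiority condition is necessary at $x$, unless the adjusted sublevel set coincides near $x$ with a cone with vertex $x$ (Theorem 4.5). Cone upper semicontinuity on $\operatorname{dom}f$ forces every nonempty sublevel set to have nonempty relative interior (Theorem 4.8). Finally, the new class of admissible sets of minimizers cannot be enlarged, even for convex Lipschitz functions (Theorem 4.10). These necessity statements do not extend to all Banach spaces (Example 4.11).

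Section 2 collects notation and auxiliary facts on convex sets. Section 3 contains the characterization. In Section 4 we translate it into properties of the sublevel sets and of the set of minimizers.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $B(x,r)$, $\overline B(x,r)$ are the open and closed balls. The space $X$ is *WCG* if some weakly compact set spans a dense subspace. Separable spaces and reflexive spaces are WCG.

For $K\subseteq X$ we write $\sigma_K(x^*)=\sup_{v\in K}\langle x^*,v\rangle$. By a *polytope* we always mean the convex hull of a nonempty finite set symmetric about the origin. For a polytope $P$, the function $\sigma_P$ is a seminorm, and the sets $\{\sigma_P<1\}$ form a base of $w^*$-neighborhoods of $0$.

For a closed convex set $K$ and $x\in K$, the tangent and normal cones
$$T_K(x)=\overline{\mathbb R_+(K-x)},\qquad N_K(x)=\{x^*\in X^*:\sigma_{K-x}(x^*)\le0\}$$
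are polar to each other. We denote by $\operatorname{ri}K$ the interior of $K$ relative to its closed affine hull.

A *cone* is stable under multiplication by nonnegative scalars, and an *open cone* is an open set stable under multiplication by positive scalars. An operator $T:X\rightrightarrows X^*$ is $s\times w^*$ *cone upper semicontinuous (cone usc)* at $x$ if, for each $w^*$-open cone $M$ with $T(x)\subseteq M\cup\{0\}$, we have $T(y)\subseteq M\cup\{0\}$ for all $y$ near $x$. As in [8] and in [3, Th. 4.9], the definition is applied also at points where $T(x)=\{0\}$.

We shall use the Brøndsted–Rockafellar theorem [7] in the following form.

**Theorem 2.1.** *Let $g:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, $x\in\operatorname{dom}g$, $x^*\in X^*$ and $\delta>0$. If $g(v)\ge g(x)+\langle x^*,v-x\rangle-\delta^2$ for all $v\in X$, then there are $y\in X$ and $y^*\in\partial g(y)$ with $\|y-x\|\le\delta$ and $\|y^*-x^*\|\le\delta$.*

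For the indicator function of a closed convex set $K$, the hypothesis reads $\sigma_{K-x}(x^*)\le\delta^2$, and the conclusion gives $y\in K$ and $y^*\in N_K(y)$.

We call a closed convex set $K$ *compactly epi-Lipschitzian (CEL)* if $\operatorname{ri}K\ne\emptyset$ and the closed affine hull of $K$ has finite codimension. By a theorem of Borwein, Lucet and Mordukhovich [5], this agrees with the original definition of Borwein and Strojwas [6]. The next facts are essentially known (see [5], [13]); we prove them in the form needed here.

**Proposition 2.2.** *Let $K\subseteq X$ be nonempty, closed and convex.*

i) *$K$ is CEL if and only if $\operatorname{int}(K+P)\neq\emptyset$ for some polytope $P$. In particular, a closed convex set containing a CEL set is CEL.*

ii) *If $K$ is CEL and $x\in X$, there are $r>0$ and a polytope $P$ such that $\|y^*\|\le\sigma_P(y^*)$ whenever $y\in B(x,r)$ and $\sigma_K(y^*)\le\langle y^*,y\rangle$.*

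iii) *If $K$ is not CEL, then for every $x\in K$, polytope $P$ and $\delta>0$ there is $w^*$ with $\|w^*\|=1$, $\sigma_{K-x}(w^*)<\delta$ and $\sigma_P(w^*)<\delta$.*

*Proof.* i) We may assume $0\in K$. If $K$ is CEL, take a polytope that is a neighborhood of $0$ in a finite dimensional complement of $\overline{\operatorname{span}}\,K$.

Conversely, let $\operatorname{int}(K+P)\ne\emptyset$ and put $L=\operatorname{span}K=\bigcup_{m\ge1}m(K-K)$. Then $L+\operatorname{span}P=X$, so there is a linear projection $\pi$ of $X$ onto $L$ with finite dimensional kernel. The map $I-\pi$ is bounded on $K+P$, hence continuous. Thus $L$ is closed and $K+\pi(P)$ has nonempty interior in $L$. Write the vertices of $\pi(P)$ as $m(a_i-b_i)$, with $a_i,b_i\in K$, $i=1,\dots,n$, and set $c=m\sum_j b_j$. Then $\pi(P)+c\subseteq mnK$, so $K+\pi(P)+c\subseteq(1+mn)K$. Therefore $K$ has nonempty interior in $L$.

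ii) Let $\overline B(v,2r)\subseteq K+P_0$, with $P_0$ a polytope. For $y,y^*$ as in the statement,
$$\langle y^*,v\rangle+2r\|y^*\|\le\langle y^*,y\rangle+\sigma_{P_0}(y^*)\le\langle y^*,x\rangle+r\|y^*\|+\sigma_{P_0}(y^*).$$
It suffices to take a polytope $P$ containing $(P_0+x-v)/r$.

iii) By i), the closed convex set $K-x+P$ has empty interior, so it misses some $v$ with $\|v\|<\delta$. Separation gives a unit functional $w^*$ with $\sigma_{K-x}(w^*)+\sigma_P(w^*)<\langle w^*,v\rangle<\delta$. Both summands are nonnegative. □

When $K$ is not CEL, every normal can be perturbed into one of large norm.

**Proposition 2.3.** *Let $K$ be closed, convex and not CEL, $y\in K$ and $y^*\in N_K(y)$. For every polytope $P$ and $\varepsilon>0$ there are $z\in K\cap B(y,\varepsilon)$ and $z^*\in N_K(z)$ such that*
$$\|z^*\|>1/\varepsilon,\qquad\sigma_P(z^*-y^*)<\varepsilon.$$

*Proof.* Let $0<\delta<1$. By Proposition 2.2 iii) and rescaling, there is $w^*$ with
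$$\|w^*\|=\|y^*\|+1+1/\varepsilon,\qquad\sigma_{K-y}(w^*)<\delta^2,\qquad\sigma_P(w^*)<\delta^2.$$
Since $\sigma_{K-y}(y^*+w^*)<\delta^2$, Theorem 2.1 gives $z\in K$ and $z^*\in N_K(z)$ with $\|z-y\|\le\delta$ and $\|z^*-y^*-w^*\|\le\delta$. Then $\|z^*\|>1/\varepsilon$ and $\sigma_P(z^*-y^*)\le\delta^2+\delta\max_{p\in P}\|p\|$. Now take $\delta$ small enough. □

We say that $K$ is *conical at* $x\in K$ if $K$ and $x+T_K(x)$ coincide in a neighborhood of $x$.

**Proposition 2.4.** *A closed convex set $K$ is conical at $x\in K$ if and only if there is $r>0$ such that $N_K(y)\subseteq N_K(x)$ for all $y\in K\cap B(x,r)$.*

*Proof.* Let $x=0$. If $K$ is conical at $0$ and $y\in K$ is near $0$, then $N_K(y)=N_{T_K(0)}(y)\subseteq N_K(0)$.

Conversely, assume the inclusions and suppose that $v\in T_K(0)\setminus K$ with $\|v\|<r$. Let $\tau=\max\{t\in[0,1]:tv\in K\}<1$. For small $\delta>0$ we have $(\tau+\delta^2)v\notin K$, so there is $w^*$ with
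$$0\le\sigma_K(w^*)<(\tau+\delta^2)\langle w^*,v\rangle.$$
After rescaling, $\langle w^*,v\rangle=1$, and then $\sigma_{K-\tau v}(w^*)<\delta^2$. Theorem 2.1 gives $y\in K$ and $y^*\in N_K(y)$ with $\|y-\tau v\|\le\delta$ and $\langle y^*,v\rangle\ge1-\delta\|v\|$. For small $\delta$ this means $\|y\|<r$ and $y^*\notin N_K(0)$, a contradiction. □

From now on, $f:X\to\mathbb R\cup\{+\infty\}$ is **proper, lower semicontinuous (lsc) and quasiconvex**, and $C=\operatorname{argmin}f$, which may be empty. For $\lambda\in\mathbb R$ and $x\in\operatorname{dom}f$ put
$$S_{f,\lambda}=\{f\le\lambda\},\qquad S_f(x)=\{f\le f(x)\},\qquad S_f^<(x)=\{f<f(x)\}.$$
The function is *solid* if $\operatorname{int}S_{f,\lambda}\ne\emptyset$ for all $\lambda>\inf f$. If $x\in\operatorname{dom}f\setminus C$, let $\rho_x=\operatorname{dist}(x,S_f^<(x))$ and
$$S_f^a(x)=\{y\in S_f(x):\operatorname{dist}(y,S_f^<(x))\le\rho_x\}.$$
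If $x\in C$, let $\rho_x=0$ and $S_f^a(x)=C$. The *adjusted sublevel set* $S_f^a(x)$ is closed and convex, and contains both $x$ and $C$. We denote by $T_f^a(x)$ and $N_f^a(x)$ its tangent and normal cones at $x$, and set $N_f^a(x)=\emptyset$ outside $\operatorname{dom}f$.

The following properties go back to [1], [2], [3]. In iii) we use cluster points, since the dual ball need not be $w^*$-sequentially compact.

**Proposition 2.5.** *Let $x,y\in\operatorname{dom}f$.*

i) *Either $y\in S_f^a(x)$ or $x\in S_f^a(y)$. If $y\in S_f^a(x)$, then $S_f^a(y)\subseteq S_f^a(x)$, and hence $N_{S_f^a(x)}(y)\subseteq N_f^a(y)$.*

ii) *If $x\notin C$, the set $D(x)=\{z\in S_f^a(x):x\notin S_f^a(z)\}$ is dense in $S_f^a(x)$.*

iii) *If $x_n\to x$ and $x_n^*\in N_f^a(x_n)$ is a bounded sequence, then all its $w^*$-cluster points belong to $N_f^a(x)$.*

*Proof.* i) By definition, $y\in S_f^a(x)$ if and only if $(f(y),\rho_y)\le(f(x),\rho_x)$ in the lexicographic order, which is total and transitive.

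ii) We have $S_f^<(x)\subseteq D(x)$, and this settles the case $\rho_x=0$. If $\rho_x>0$, take $z\in S_f^a(x)$ and $u\in S_f^<(x)$. For $0<t<1$, the point $z_t=(1-t)z+tu$ lies in $S_f(x)$, and $\operatorname{dist}(z_t,S_f^<(x))\le(1-t)\rho_x<\rho_x$. Thus $z_t\in D(x)$, and $z_t\to z$ as $t\downarrow0$.

iii) Let $z\in C$ if $x\in C$, and $z\in D(x)$ otherwise. In the first case $z\in S_f^a(x_n)$ for all $n$. In the second, $x_n$ eventually lies outside the closed set $S_f^a(z)$, so that $z\in S_f^a(x_n)$ by i). In both cases, for large $n$,
$$\langle x_n^*,z-x\rangle\le\|x_n^*\|\,\|x_n-x\|\to0.$$
Every cluster point $x^*$ therefore satisfies $\langle x^*,z-x\rangle\le0$. These points $z$ are dense in $S_f^a(x)$, so $x^*\in N_f^a(x)$. □

## 3. A characterization of cone upper semicontinuity

To disprove cone upper semicontinuity one has to produce a $w^*$-closed cone that contains prescribed rays and little else. The next result does this in WCG spaces. Its proof combines Kaplansky's countable tightness argument with a gliding hump as in [15]. In the separable case the result is closely related to the extraction of $w^*$-basic sequences [12].

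**Proposition 3.1.** *Let $X$ be WCG. For each $k\ge1$ let $E_k$ be a subset of the unit sphere of $X^*$ having $0$ in its $w^*$-closure. Then there are $z_k^*\in E_k$ such that $G=\bigcup_k\mathbb R_+z_k^*$ is $w^*$-closed.*

*Proof.* Let $W$ be a weakly compact set with dense span. For fixed $k$ and $m$, the sets
$$\{(w_1,\dots,w_m)\in W^m:|\langle z^*,w_i\rangle|<1/m\ \text{ for all } i\},\qquad z^*\in E_k,$$
form a weakly open cover of $W^m$. Choosing a finite subcover for each $m$, we obtain a countable set $E_k'\subseteq E_k$. Since $E_k'$ is bounded and $\operatorname{span}W$ is dense, $0$ belongs to the $w^*$-closure of $E_k'$.

Let $Z$ be the common kernel of the functionals in $\bigcup_kE_k'$. The image of $W$ in $X/Z$ is weakly compact, and its points are separated by countably many continuous functionals. It is therefore weakly metrizable and weakly separable. As its span is dense, $X/Z$ is separable. Fix $d_1,d_2,\ldots\in X$ with dense image in $X/Z$, and choose $z_k^*\in E_k'$ with
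$$|\langle z_k^*,d_j\rangle|\le5^{-k}\qquad(j\le k).$$

Take $p_k\in X$ with $\|p_k\|\le2$ and $\langle z_k^*,p_k\rangle=1$. Choose signs $s_k=\pm1$ recursively so that $|\langle z_k^*,\sum_{j\le k}s_j4^{-j}p_j\rangle|\ge4^{-k}$, and put $p=\sum_js_j4^{-j}p_j$. Then
$$|\langle z_k^*,p\rangle|\ge4^{-k}-2\sum_{j>k}4^{-j}=\tfrac13\,4^{-k}.$$
Consequently, for $j\le m$, the inequality
$$|\langle z^*,d_j\rangle|\le3\,(4/5)^m\,|\langle z^*,p\rangle|\tag{3.1}$$
holds on $G_m=\bigcup_{k\ge m}\mathbb R_+z_k^*$, and thus on its $w^*$-closure.

Suppose that $z^*\notin G$ belongs to the $w^*$-closure of $G$. Rays are $w^*$-closed, so $z^*$ belongs to the $w^*$-closure of every $G_m$. Letting $m\to\infty$ in (3.1) gives $\langle z^*,d_j\rangle=0$ for all $j$. Since $z^*$ also vanishes on $Z$, we get $z^*=0\in G$, a contradiction. □

We can now state the main result.

**Theorem 3.2.** *Let $f$ be proper, lsc and quasiconvex, and let $x\in\operatorname{dom}f$. Consider the following conditions.*

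(a) *There are $r>0$ and a polytope $P$ such that*
$$\overline B(0,1)\subseteq\overline{T_f^a(y)-\mathbb R_+v}+P$$
*for all $y\in B(x,r)\cap\operatorname{dom}f$ and $v\in T_f^a(x)\setminus T_f^a(y)$.*

(b) *There are $r>0$ and a polytope $P$ such that*
$$\|y^*\|\le\sigma_P(y^*)\qquad\text{for all } y\in B(x,r),\ y^*\in N_f^a(y)\setminus N_f^a(x).\tag{3.2}$$

(c) *There are no sequences $x_n\to x$ and $x_n^*\in N_f^a(x_n)\setminus N_f^a(x)$ with $\|x_n^*\|=1$ and $x_n^*\xrightarrow{w^*}0$.*

(d) *$N_f^a$ is cone usc at $x$.*

*In every Banach space, (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). If $X$ is WCG, the four conditions are equivalent.*

*Proof.* (a) $\Rightarrow$ (b). Let $y\in B(x,r)$ and $y^*\in N_f^a(y)\setminus N_f^a(x)$. Choose $v\in T_f^a(x)$ with $\langle y^*,v\rangle>0$. Then $v\notin T_f^a(y)$, and $y^*$ is nonpositive on $T_f^a(y)-\mathbb R_+v$. Applying $y^*$ to the inclusion in (a) gives (3.2).

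(b) $\Rightarrow$ (a). Let $y,v$ be as in (a), and put $Q=\overline{T_f^a(y)-\mathbb R_+v}$. If the closed convex set $Q+P$ misses a point of the unit ball, separation gives $z^*$ with
$$\sigma_Q(z^*)+\sigma_P(z^*)<\|z^*\|.$$
As $Q$ is a cone, $\sigma_Q(z^*)=0$; that is, $z^*\in N_f^a(y)$ and $\langle z^*,v\rangle\ge0$. Since $v\notin T_f^a(y)$, there is $y_0^*\in N_f^a(y)$ with $\langle y_0^*,v\rangle>0$. For $t>0$, the functional $z^*+ty_0^*$ belongs to $N_f^a(y)\setminus N_f^a(x)$. Applying (3.2) and letting $t\downarrow0$ yields $\|z^*\|\le\sigma_P(z^*)$, a contradiction.

(b) $\Rightarrow$ (c). This holds because $\sigma_P$ is $w^*$-continuous.

(c) $\Rightarrow$ (d). If (d) fails, there are a $w^*$-open cone $M$ with $N_f^a(x)\subseteq M\cup\{0\}$, points $x_n\to x$ and unit functionals $x_n^*\in N_f^a(x_n)\setminus M$. In particular, $x_n^*\notin N_f^a(x)$. By (c) and the $w^*$-compactness of the dual ball, $(x_n^*)$ has a $w^*$-cluster point $x^*\ne0$. Proposition 2.5 iii) gives $x^*\in N_f^a(x)\setminus\{0\}\subseteq M$. Since $M$ is $w^*$-open, it contains some $x_n^*$, which is impossible.

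(d) $\Rightarrow$ (b), for $X$ WCG. Suppose that (b) fails. Let $E_k$ be the set of unit functionals belonging to $N_f^a(y)\setminus N_f^a(x)$ for some $y\in B(x,1/k)$. Each $E_k$ meets $\{\sigma_P<1\}$ for every polytope $P$, so $0$ is in its $w^*$-closure. Take $z_k^*$ and $G$ from Proposition 3.1. Then $G\cap N_f^a(x)=\{0\}$, so $M=X^*\setminus G$ is a $w^*$-open cone with $N_f^a(x)\subseteq M\cup\{0\}$. However, $z_k^*\notin M\cup\{0\}$, and $z_k^*\in N_f^a(y_k)$ for some $y_k\in B(x,1/k)$. Hence (d) fails. □

**Remark 3.3.** Estimates of the form (3.2), imposed on all nearby normals, are the normal compactness conditions of Loewen [13]. Here the normals at $x$ must be exempted, as the indicator function of a closed subspace of infinite codimension shows. That upper semicontinuity forces compactness of the excess of $T(y)$ over $T(x)$ is the idea of the Choquet–Dolecki theorem on active boundaries (see [10]), and Theorem 3.2 may be seen as a conic counterpart. We do not know whether (d) implies (c) in every Banach space.

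## 4. Cone upper semicontinuity and the geometry of the sublevel sets

We begin with sufficient conditions, for which no assumption on $X$ is needed.

**Definition 4.1.** The function $f$ is *nearly solid at* $x\in\operatorname{dom}f$ if there is $\lambda\in\mathbb R$ such that $S_{f,\lambda}$ is CEL and $f\ge\lambda$ in a neighborhood of $x$.

**Theorem 4.2.** *Let $f$ be proper, lsc and quasiconvex on a Banach space. Then $N_f^a$ is cone usc at $x\in\operatorname{dom}f$ in each of the following cases:*

i) *$f$ is nearly solid at $x$;*

ii) *$x\in C$ and $C-x$ is a cone.*

*In particular, $N_f^a$ is cone usc on $\operatorname{dom}f$ if $S_{f,\lambda}$ is CEL for every $\lambda>\inf f$, and $C$ is empty, affine or CEL.*

*Proof.* i) Let $\lambda\le f(x)$ be as in Definition 4.1. We first find a CEL set $K$ contained in $S_f^a(y)$ for all $y\in\operatorname{dom}f$ near $x$.

If $\lambda<f(x)$, then $f>\lambda$ near $x$ by lower semicontinuity, and we take $K=S_{f,\lambda}$. If $\lambda=f(x)$ and $x\in C$, we take $K=C$.

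There remains the case $\lambda=f(x)$, $x\notin C$, in which $\rho_x>0$. Choose $z\in S_f^<(x)$ and put $K=S_{f,\lambda}\cap\overline B(z,\rho_x/2)$. This set is CEL, because $\operatorname{ri}S_{f,\lambda}$ is dense in $S_{f,\lambda}$. For $y\in B(x,\rho_x/2)\cap\operatorname{dom}f$ we have $\operatorname{dist}(y,S_f^<(x))>\rho_x/2$. Hence either $f(y)>\lambda$, or $f(y)=\lambda$ and $\rho_y>\rho_x/2$. Either way, $K\subseteq S_f^a(y)$.

Thus $\sigma_K(y^*)\le\langle y^*,y\rangle$ for all $y$ near $x$ and $y^*\in N_f^a(y)$. By Proposition 2.2 ii), condition (b) of Theorem 3.2 holds.

ii) Every $y^*\in N_f^a(y)$ is bounded above on $C$, since $C\subseteq S_f^a(y)$. It is then nonpositive on the cone $C-x$. So $N_f^a(y)\subseteq N_f^a(x)$ for all $y$, and (b) holds trivially.

For the last assertion, $f$ is nearly solid at every $x\in\operatorname{dom}f\setminus C$: take $\inf f<\lambda<f(x)$. At points of $C$, use i) with $\lambda=\min f$ if $C$ is CEL, and ii) if $C$ is affine. □

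**Remark 4.3.** Closed convex sets with nonempty interior are CEL and singletons are affine, so Theorem 4.2 contains [3, Th. 4.9]. It also contains, for lsc functions, the finite dimensional result of [1], since in $\mathbb R^n$ every nonempty closed convex set is CEL.

The theorem covers two common situations that escape [2], [3] and [8]. One is a continuous quasiconvex function restricted by finitely many continuous linear equality constraints, outside its minimizers. The other is the residual $\|Ax-b\|$ of a solvable equation, with $A$ bounded, linear and not injective, at its minimizers. In both, the normal cones may contain lines and so have no base.

We turn to necessary conditions. They all come from the following observation.

**Proposition 4.4.** *Assume that (3.2) holds for some $r$ and $P$. Let $y\in B(x,r)\cap\operatorname{dom}f$ be such that $S_f^a(y)$ is not CEL. Then $N_f^a(y)\subseteq N_f^a(x)$, and $S_f^a(x)$ is not CEL.*

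*Proof.* Put $K=S_f^a(y)$, and recall that $N_K(z)\subseteq N_f^a(z)$ for $z\in K$. Note also that (3.2) remains true when $P$ is enlarged.

Suppose that $y^*\in N_f^a(y)\setminus N_f^a(x)$. Choose $v\in T_f^a(x)$ with $\langle y^*,v\rangle>0$, and enlarge $P$ so that $v\in P$. Let $z,z^*$ be given by Proposition 2.3. For small $\varepsilon$ we have $z\in B(x,r)$ and $\langle z^*,v\rangle>0$, so that $z^*\in N_f^a(z)\setminus N_f^a(x)$. Then (3.2) gives
$$1/\varepsilon<\|z^*\|\le\sigma_P(z^*)<\sigma_P(y^*)+\varepsilon,$$
which is false for small $\varepsilon$.

Suppose now that $S_f^a(x)$ is CEL. By Proposition 2.2 ii) we can enlarge $P$ so that $\|\cdot\|\le\sigma_P$ on $N_f^a(x)$. This inequality then holds on the whole of $N_f^a(z)$, for every $z\in B(x,r)$. Proposition 2.3 with $y^*=0$ leads to $1/\varepsilon<\varepsilon$ for small $\varepsilon$, again a contradiction. □

**Theorem 4.5.** *Let $X$ be WCG, $f$ proper, lsc and quasiconvex, and $x\in\operatorname{dom}f$. Assume that $S_f^a(x)$ is CEL or is not conical at $x$. Then $N_f^a$ is cone usc at $x$ if and only if $f$ is nearly solid at $x$.*

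*Proof.* Sufficiency is Theorem 4.2. Assume that $N_f^a$ is cone usc at $x$, so that (3.2) holds by Theorem 3.2. Put $K=S_f^a(x)$.

If $K$ were not CEL, no $S_f^a(y)$ with $y\in K$ would be CEL. Propositions 2.5 i) and 4.4 would give
$$N_K(y)\subseteq N_f^a(y)\subseteq N_K(x)\qquad(y\in K\cap B(x,r)).$$
By Proposition 2.4, $K$ would be conical at $x$, contrary to the assumption.

Hence $K$ is CEL. By Proposition 4.4, so is $S_f^a(y)$, and therefore $S_f(y)$, for every $y\in B(x,r)\cap\operatorname{dom}f$. If $f\ge f(x)$ on $B(x,r)$, Definition 4.1 is satisfied with $\lambda=f(x)$. Otherwise, choose $y\in B(x,r)$ with $f(y)<f(x)$ and take $\lambda=f(y)$; then $f>\lambda$ near $x$ by lower semicontinuity. □

For indicator functions the remaining case is settled by Proposition 2.4.

**Corollary 4.6.** *Let $K$ be a closed convex subset of a WCG space, and set $N_K=\emptyset$ outside $K$. Then $N_K$ is cone usc at $x\in K$ if and only if $K$ is CEL or conical at $x$.*

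*Proof.* If $K$ is conical at $x$, then $N_K(y)\subseteq N_K(x)$ for $y$ near $x$, which implies cone upper semicontinuity. Otherwise apply Theorem 4.5 to the indicator function of $K$. This function is nearly solid at $x$ exactly when $K$ is CEL. Finally, if $K$ is CEL, cone upper semicontinuity holds by Theorem 4.2. □

For a general function, both outcomes occur in the case left out by Theorem 4.5, and one has to return to Theorem 3.2.

**Example 4.7.** On the Hilbert space $\mathbb R\times\mathbb R\times\ell^2$ define
$$f(s,a,v)=\max\left\{\frac{|a|}{1-s},\frac{\|v\|}{1+s}\right\}\quad\text{if } 0\le s\le\tfrac12,$$
and $f=+\infty$ elsewhere. This function is lsc, quasiconvex and solid, and $S_f^a=S_f$. The segment $C=[0,\frac12]\times\{0\}\times\{0\}$ is conical at each of its points and is not CEL.

Let $y=(s,a,v)\in\operatorname{dom}f$ with $s<\frac12$ and $t=f(y)\le1$, and let $y^*=(s^*,a^*,v^*)\in N_f^a(y)$. The maximum of $y^*$ on the section of $S_{f,t}$ with first coordinate $s'$ is
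$$s's^*+t(1-s')|a^*|+t(1+s')\|v^*\|.$$
This affine function of $s'\in[0,\frac12]$ is largest at $s'=s$, so $s^*+t\|v^*\|\le t|a^*|$. If $y^*\notin N_f^a(0)$, that is, if $s^*>0$, it follows that $\|y^*\|\le\sqrt3\,|a^*|$. Thus $N_f^a$ is cone usc at $0$ by Theorem 3.2. Condition (3.2) is not vacuous here, since $(t,1,0)\in N_f^a(0,t,0)\setminus N_f^a(0)$ for all $t>0$.

On the other hand, let $x=(s,0,0)$ with $0<s<\frac12$, and let $(e_n)$ be the canonical basis of $\ell^2$. Then
$$(-1/n,0,e_n)\in N_f^a\big(s,0,(1+s)e_n/n\big)\setminus N_f^a(x).$$
Condition (c) fails, so $N_f^a$ is not cone usc at $x$.

The exceptional points cannot be numerous unless the sublevel set has relative interior points.

**Theorem 4.8.** *Let $X$ be WCG and $f$ proper, lsc and quasiconvex. Let $K=S_{f,\lambda}$ be nonempty, with $\operatorname{ri}K=\emptyset$. Then the points of $K$ at which $N_f^a$ is cone usc form a set of first category in $K$. In particular, if $N_f^a$ is cone usc on $\operatorname{dom}f$, every nonempty sublevel set of $f$ has nonempty relative interior.*

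*Proof.* For $y\in K$ we have $S_f^a(y)\subseteq K$, so $S_f^a(y)$ is not CEL. By Theorem 3.2 and Proposition 4.4, each point of $K$ at which $N_f^a$ is cone usc belongs to one of the sets
$$K_n=\{x\in K:N_f^a(y)\subseteq N_f^a(x)\ \text{ for all } y\in K\cap B(x,1/n)\}.$$
We show that $K_n$ is nowhere dense in $K$. If not, there is an open ball $U$ of radius at most $1/(2n)$ such that $V=K\cap U$ is nonempty and $E=K_n\cap U$ is dense in $V$.

Any two points of $E$ have the same normal cone, by the definition of $K_n$. Hence $T_f^a$ takes a constant value $Q$ on $E$. For $x,y\in E$, Proposition 2.5 i) shows that $y-x\in Q$ or $x-y\in Q$. Since $Q$ is closed,
$$V-V\subseteq Q\cup(-Q).$$

The set $\mathbb R_+(V-V)$ is a linear subspace, because $V-V$ is convex and symmetric. It contains $K-K$: for $a,b\in K$, $x\in V$ and small $t>0$, both $x+t(a-x)$ and $x+t(b-x)$ lie in $V$. Therefore $L=\overline{\operatorname{span}}(K-K)$ is contained in $Q\cup(-Q)$. Also $Q\subseteq L$, as $S_f^a(x)\subseteq K$ for $x\in E$. Now either $Q=L$, or $L\setminus Q$ is a nonempty relatively open subset of $L$ contained in $-Q$. In both cases $Q$ has an interior point $v$ relative to $L$.

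Fix $x\in E$. By Propositions 2.5 i) and 2.4, $S_f^a(x)$ coincides near $x$ with $x+Q$. So, for small $t>0$, the point $x+tv$ is interior to $S_f^a(x)$, and hence to $K$, relative to $x+L$. This contradicts $\operatorname{ri}K=\emptyset$.

The last assertion follows from Baire's theorem, since $K$ is closed. □

For instance, if $f$ is the distance to the positive cone of $\ell^2$, then $N_f^a$ fails to be cone usc on a residual subset of that cone. Combining Theorems 4.2 and 4.8 we obtain a converse of [3, Th. 4.9].

**Corollary 4.9.** *Let $X$ be WCG and $f$ proper, lsc and quasiconvex. Let $\mathcal S$ consist of the sets $S_{f,\lambda}$, $\lambda>\inf f$, together with $C$ if $C$ has at least two points. Assume that the closed affine hull of each member of $\mathcal S$ has finite codimension. Then $N_f^a$ is cone usc on $\operatorname{dom}f$ if and only if every member of $\mathcal S$ is CEL.*

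*In particular, if no member of $\mathcal S$ lies in a closed hyperplane, then $N_f^a$ is cone usc on $\operatorname{dom}f$ if and only if $f$ is solid and $C$ has at most one point or nonempty interior.*

Next we identify the sets of minimizers that guarantee cone upper semicontinuity.

**Theorem 4.10.** *Let $X$ be WCG, $C\subseteq X$ nonempty, closed and convex, and $x\in C$. The following are equivalent:*

i) *$N_f^a$ is cone usc at $x$ for every proper lsc quasiconvex $f$ with $\operatorname{argmin}f=C$;*

ii) *$N_f^a$ is cone usc at $x$ for every convex Lipschitz $f:X\to\mathbb R$ with $\operatorname{argmin}f=C$;*

iii) *$C$ is CEL or $C-x$ is a cone.*

*Consequently, $N_f^a$ is cone usc on $\operatorname{dom}f$ for every proper, lsc, quasiconvex and solid $f$ with $\operatorname{argmin}f=C$ if and only if $C$ is CEL or affine.*

*Proof.* The implication iii) $\Rightarrow$ i) is in Theorem 4.2, and i) $\Rightarrow$ ii) is trivial. To prove ii) $\Rightarrow$ iii), let $x=0$ and suppose that $C$ is neither CEL nor a cone.

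There are $a\in C$ and $t>1$ with $ta\notin C$. Separating $ta$ from $C$ and rescaling, we find $u^*$ with $\sigma_C(u^*)<+\infty$ and $\langle u^*,a\rangle=1$. Put
$$c=1+\sigma_C(u^*),\qquad\ell(v)=c-\langle u^*,v\rangle,\qquad d(v)=\operatorname{dist}(v,C),$$
so that $c\ge1$ and $\ell\ge1$ on $C$. Define
$$f(v)=\max_{0\le s\le1}\big(2s\,d(v)-s^2\ell(v)\big).$$
The function $f$ is convex, Lipschitz and nonnegative, and it vanishes exactly on $C$. If $0<d(y)\le\ell(y)$, the maximum at $y$ is attained at $s=d(y)/\ell(y)$. In that case $2sb^*+s^2u^*\in\partial f(y)$ for every $b^*\in\partial d(y)$, and so
$$y^*:=b^*+\tfrac s2\,u^*\in N_f^a(y).\tag{4.1}$$

If $N_f^a$ is cone usc at $0$, then (3.2) holds for some $r$ and $P$, and we may assume $a\in P$. Fix $\eta>0$ such that
$$2\eta<\min\{r,\tfrac12\},\qquad2\eta\big(\|u^*\|+\sigma_P(u^*)\big)\le\tfrac12.\tag{4.2}$$
For $\delta>0$, Proposition 2.2 iii) gives a unit functional $w^*$ with $\sigma_C(w^*)<\delta^2$ and $\sigma_P(w^*)<\delta^2$. Choose $e\in X$ with $\|e\|=\eta$ and $\langle w^*,e\rangle>\eta-\delta^2$. Since $d(v)\ge\langle w^*,v\rangle-\delta^2$ for all $v$, we have $\eta-2\delta^2\le d(e)\le\eta$ and
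$$d(v)\ge d(e)+\langle w^*,v-e\rangle-2\delta^2\qquad(v\in X).$$
By Theorem 2.1 there are $y\in X$ and $b^*\in\partial d(y)$ with $\|y-e\|\le2\delta$ and $\|b^*-w^*\|\le2\delta$. In particular, $\|b^*\|\to1$ and $\sigma_P(b^*)\to0$ as $\delta\downarrow0$.

For small $\delta$ we have $\|y\|<2\eta$ and $\eta/2<d(y)<2\eta$, and (4.2) gives $\frac12\le\ell(y)\le2c$. Thus (4.1) applies, with $\eta/(4c)<s<4\eta$. Moreover,
$$\langle y^*,a\rangle\ge\frac{\eta}{8c}-\sigma_P(b^*)>0$$
for small $\delta$, so $y^*\notin N_C(0)=N_f^a(0)$. By (3.2),
$$\|b^*\|-2\eta\|u^*\|\le\|y^*\|\le\sigma_P(y^*)\le\sigma_P(b^*)+2\eta\,\sigma_P(u^*).$$
Letting $\delta\downarrow0$ contradicts (4.2). Hence ii) fails.

The last assertion follows from Theorem 4.2 and the equivalence just proved. Indeed, convex Lipschitz functions are solid, and $C-x$ is a cone for every $x\in C$ exactly when $C$ is affine. □

We conclude by showing that the assumption on the space cannot simply be removed. The example exploits the gap between sequential and topological normal compactness studied by Fabian and Mordukhovich [11].

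**Example 4.11.** Let $\Gamma$ be uncountable, and let $X$ be the space of bounded real functions on $\Gamma$ with countable support, under the supremum norm. Let $C$ be its positive cone. Then $C-C=X$ and $\operatorname{int}C=\emptyset$. So $\operatorname{ri}C=\emptyset$, and $C$ is neither CEL nor affine.

Let $f$ be any proper lsc quasiconvex function with $\operatorname{argmin}f=C$, and let $x_n^*\in N_f^a(x_n)$ be unit functionals. Each $x_n^*$ is bounded above on $C$, hence nonpositive on $C$. Choose $p_n$ with $\|p_n\|\le1$ and $\langle x_n^*,p_n\rangle\le-\frac12$. Let $p\in X$ be the characteristic function of the union of the supports of the $p_n$. Since $p-p_n\in C$, we get $\langle x_n^*,p\rangle\le-\frac12$ for all $n$. Thus condition (c) of Theorem 3.2 holds everywhere, and $N_f^a$ is cone usc on $\operatorname{dom}f$. The conclusions of Theorems 4.8 and 4.10 therefore fail in this space.

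Now let $x\in C$ satisfy $x(\gamma_n)=1/n$ for a sequence of distinct $\gamma_n\in\Gamma$. The points $x-\frac2n\chi_{\{\gamma_n\}}$ converge to $x$ and belong to $(x+T_C(x))\setminus C$, so $C$ is not conical at $x$. Hence the conclusion of Theorem 4.5 fails too. Since its proof uses the WCG assumption only to obtain (3.2), condition (d) does not imply (b) in this space.
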